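# Single-Well Norms for Nonconvex Exact Penalty Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the subproblem of exact penalty methods, a quadratic plus a norm of the linearized constraints, when the Hessian is indefinite. The subproblem is then unbounded below, and the natural candidates for a step are its local minimizers. We determine all norms for which there is never more than one strict local minimizer. They are the norms whose second derivative along every line missing the origin, raised to the power $-1/3$, is convex. Equivalently, every planar projection of the dual unit ball is the centroid body of a symmetric convex body. The Euclidean norm qualifies, as do many others, but each of them is within a factor $\sqrt6$ of a weighted Euclidean norm, whatever the number of constraints. For the Euclidean norm, Newton's method on the secular equation, with two additional tests, finds the strict local minimizer or certifies that there is none. For every other $\ell_p$-norm with $p$ rational or infinite, deciding whether one exists is NP-hard.

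## 1 Introduction

We consider the steps taken by exact penalty methods for
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}
$$
where $c$ takes values in $\mathbb R^m$. Given a norm $N$ on $\mathbb R^m$ and a parameter $\tau>0$, such a method minimizes $f+\tau N(c)$ through models of the form
$$
q(s):=g^Ts+\tfrac12s^TBs+\tau N(c+Js). \tag{2}
$$
Here $g$, $c$ and $J$ are the gradient, constraint value and Jacobian at the current iterate, and $B$ is a symmetric matrix.

Our starting point is the solver of Gollier, Diouane and Orban [9], in which $N=\|\cdot\|_2$. When $B\succ0$, they approach the unique minimizer of (2) by solving a scalar equation. They report that forcing $B\succ0$ slows the solver down, so they also use that equation as a heuristic when $B$ is indefinite.

In that case $q$ is unbounded below, and the closest substitute for a solution is a local minimizer. Exactness of the penalty holds for every norm [10] and does not favor any of them. We therefore ask: *for which norms does an indefinite model still determine at most one step?* We call $N$ **single-well** if, for every $n$ and all data $(g,B,c,J,\tau)$, the model (2) has at most one strict local minimizer. Our contributions are the following.

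1. We characterize the single-well norms, with no smoothness assumption (Theorem 3.4). They include $\|\cdot\|_2$, and also $v\mapsto\mathbb E|v^TX|$ for every random vector $X$ with an even log-concave density.
2. We prove that every single-well norm is within a factor $\sqrt6$ of a weighted Euclidean norm, independently of $m$ (Theorem 4.2). Up to that factor and a linear transformation of the constraints, uniqueness of the step thus forces the choice made in [9].
3. For $\|\cdot\|_2$, we give a necessary and sufficient condition for a strict local minimizer to exist, and we extend the convergence of the secular Newton iteration to indefinite $B$ (Theorems 5.2 and 5.4).
4. We show that the existence problem is solvable in polynomial time for the $\ell_2$-norm and is NP-hard for the other $\ell_p$-norms (Corollary 5.3 and Theorem 6.1).

Section 2 collects the results that we use. Section 3 contains the characterization, and Section 4 the comparison with Euclidean norms. Section 5 treats the computation of the step, and Section 6 the $\ell_p$-norms.

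### Related Work

Diouane, Gollier and Orban [7] solve (2) for $N=\|\cdot\|_2$ and $B\succ0$ by adapting the method of Moré and Sorensen [15]. Yudin and Gasnikov [22] use a similar secular equation for a convex Gauss–Newton model. A justified treatment of indefinite $B$ is listed as future work in [9].

The closest precedent for our question is the theorem of Martínez [14] that the trust-region subproblem has at most one local nonglobal minimizer. Hsia, Sheu and Yuan [11] obtain the analogue for the regularizer $\|s\|_2^p$ with $p>2$. Wang, Song and Xia [21] and Ai, Zhang and Yuan [2] count such minimizers under one quadratic constraint when some combination of the two Hessians is definite. That assumption fails for the epigraph form of (2) with $B$ indefinite. In all of these works the geometry is quadratic from the outset. We know of no earlier work that asks which norms give uniqueness.

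Ahmadi and Zhang [1] prove that it is NP-hard to decide whether a quadratic program, or a quartic polynomial, has a local minimizer. See [12] for recent refinements.

Our proofs borrow from convex geometry. Centroid bodies and their curvature are due to Petty [16]. The convexity condition that we arrive at is known in affine geometry, where it defines the bodies *of elliptic type* [20, Chapter 10]. The idea that two-sided bounds on the second derivative of a norm yield a Hilbert structure goes back to Bonic and Reis [5]; see also Kwapień [13].

### Notation

For $a,b\in\mathbb R^m$ we write $N_{a,b}(t):=N(a+tb)$. A *plane* is a two-dimensional linear subspace. We identify it with $\mathbb R^2$ by an orthonormal basis and write $a\wedge b:=\det(a,b)$. For $W\succ0$, $\|v\|_W:=(v^TWv)^{1/2}$. The inertia of a symmetric matrix lists its numbers of positive, negative and zero eigenvalues. Unless stated otherwise, $J$ is an arbitrary $m\times n$ matrix.

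## 2 Background

For $N=\|\cdot\|_2$, the steps of [7, 9] come from the system
$$
K(\alpha)\begin{pmatrix}s(\alpha)\\y(\alpha)\end{pmatrix}=-\begin{pmatrix}g\\c\end{pmatrix},
\qquad
K(\alpha):=\begin{pmatrix}B&J^T\\J&-\alpha I\end{pmatrix},\qquad \alpha\ge0. \tag{3}
$$
Suppose that $B\succ0$ and $J$ has full row rank. If $\|y(0)\|_2\le\tau$, the minimizer of (2) is $s(0)$. Otherwise, it is $s(\alpha)$ at the root of the secular function
$$
\xi(\alpha):=1/\|y(\alpha)\|_2-1/\tau, \tag{4}
$$
see [7, Corollary 5.4].

Our non-Euclidean examples rely on the following result.

**Theorem 2.1** (Prékopa [17]; Ball [3]). *Marginals of log-concave densities are log-concave. If $\rho$ is an even log-concave density on $\mathbb R^2$, then $v\mapsto\big(\int_0^\infty u^2\rho(uv)\,du\big)^{-1/3}$, extended by $0$ at the origin, is a norm.*

We also use standard facts on convex functions. A finite convex function has a second-order Taylor expansion almost everywhere, by Alexandrov's theorem. If $\nu:\mathbb R\to\mathbb R$ is convex, then $\nu''$ is a nonnegative measure. Its *upper density* is
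$$
D(t):=\limsup_{|I|\to0}\ \nu''(I)/|I|\ \in[0,\infty],
$$
where $I$ ranges over intervals with $t$ in their interior. We have $\int D\,dt\le\nu''(\mathbb R)$. If $D$ is locally bounded, then $\nu'$ is locally Lipschitz and $\nu''=D\,dt$.

## 3 Single-Well Norms

We first show that uniqueness forces the curvature of $N$ to be unimodal along every line. We then use homogeneity to upgrade unimodality to a convexity property, which turns out to be sufficient as well.

### 3.1 Curvature Along Lines

For necessity, we only need models with $J=I$ and $c=0$. We therefore work with the condition

> **(U)** For every polynomial $P$ of degree at most two on $\mathbb R^m$, the function $N+P$ has at most one strict local minimizer.

**Lemma 3.1.** *Let (U) hold and let $a,b$ be linearly independent. Then the upper density $D_{a,b}$ of $N_{a,b}''$ is quasiconcave.*

*Proof.* Let $\nu:=N_{a,b}$, with right derivative $\nu'_+$. Call $(\nu'_+(v)-\nu'_+(u))/(v-u)$ the slope of the interval $(u,v]$. If the claim fails, there are $\kappa\in\mathbb R$ and three disjoint intervals such that the middle one has slope less than $\kappa$ and the outer ones have slope greater than $\kappa$. Attach each gap between them to the adjacent outer interval if its slope is at least $\kappa$, and to the middle interval otherwise. This gives three consecutive intervals with the same property, with endpoints $t_1<t_2<t_3<t_4$.

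The line that interpolates $\nu'_+$ at $t_2$ and $t_3$ lies strictly above $\nu'_+$ at $t_1$ and strictly below it at $t_4$. Increase the slope of this line slightly, keeping its value at $(t_2+t_3)/2$ fixed. We obtain an affine function $\ell$ such that $\nu'_+-\ell$ has signs $-,+,-,+$ at $t_1,\dots,t_4$. Let $h(t):=\nu(t)-\int_0^t\ell$. For small $\delta>0$, the intervals $T_1:=[t_1,t_2+\delta]$ and $T_2:=[t_3,t_4+\delta]$ are disjoint, and $\min_{T_i}h$ is smaller than the values of $h$ at both endpoints of $T_i$.

Write each $r\in\mathbb R^m$ as $a+tb+z$ with $z\perp b$, and define
$$
Q(r):=N(r)-\int_0^t\ell+\Lambda\|z\|_2^2,\qquad C_i:=\{r: t\in T_i,\ \|z\|_2\le1\}.
$$
If $L$ is a Lipschitz constant of $N$, then
$$
Q(r)\ge h(t)+\Lambda\|z\|_2^2-L\|z\|_2\ge h(t)-L^2/(4\Lambda).
$$
Since $Q=h$ when $z=0$, we have $\min_{C_i}Q<\min_{\partial C_i}Q$ for large $\Lambda$. The same holds for $Q(r)+e^Tr$ when $e$ is small.

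The concave functions $e\mapsto\min_{r\in C_i}(Q(r)+e^Tr)$, $i=1,2$, are both differentiable at almost every $e$. Every minimizer is a supergradient, so at such an $e$ both minimizers are unique. They are two strict local minimizers of $N$ plus a quadratic, which contradicts (U). ∎

**Lemma 3.2.** *Let (U) hold and let $V$ be a plane. There is a norm $\psi$ on $V$ such that, for every basis $(a,b)$ of $V$, the function $N_{a,b}$ is $\mathcal C^2$ and*
$$
N_{a,b}''(t)=(a\wedge b)^2\,\psi(a+tb)^{-3}. \tag{5}
$$

*Proof.* We first compare two bases $(a,b)$ and $(\tilde a,\tilde b)$. On an interval where $\tilde a+t\tilde b$ is not parallel to $b$, write
$$
\tilde a+t\tilde b=\lambda(t)\,(a+\theta(t)b),
$$
where $\lambda$ is affine and does not vanish. Taking the determinant of this vector with its derivative shows that $\lambda^2\theta'$ equals the constant $\omega:=(\tilde a\wedge\tilde b)/(a\wedge b)$.

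Differentiate $N_{\tilde a,\tilde b}=|\lambda|\,(N_{a,b}\circ\theta)$ twice in the sense of measures. The coefficient of $N'_{a,b}\circ\theta$ is $2|\lambda|'\theta'+|\lambda|\theta''=(\lambda^2\theta')'/|\lambda|=0$. Hence $N''_{\tilde a,\tilde b}$ is the measure $I\mapsto N''_{a,b}(\theta(I))$ multiplied by the continuous weight $|\lambda\theta'|$. It follows that
$$
D_{\tilde a,\tilde b}=|\lambda|\,\theta'^2\,(D_{a,b}\circ\theta)=\omega^2|\lambda|^{-3}\,(D_{a,b}\circ\theta).
$$
Consequently, the formulas
$$
\psi(a+tb):=\big(D_{a,b}(t)/(a\wedge b)^2\big)^{-1/3},\qquad\psi(0):=0,
$$
define a function $\psi:V\to[0,\infty]$ that does not depend on the basis and satisfies $\psi(\lambda v)=|\lambda|\psi(v)$ for $\lambda\ne0$.

By Lemma 3.1, $\psi$ is quasiconvex on every line that misses the origin. By homogeneity, it is quasiconvex on the other lines too. Thus $\{\psi\le1\}$ is convex, and $\psi$ is subadditive.

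The set $\{\psi<\infty\}$ is therefore a subspace of $V$. If it were proper, some line would avoid it. On that line $D_{a,b}\equiv0$, so $N_{a,b}$ would be affine, although it tends to $+\infty$ in both directions. Hence $\psi$ is a seminorm.

If $\psi(b)=0$ for some $b\ne0$, complete $b$ to a basis $(a,b)$. Then $\psi(a+tb)$ is constant, so $D_{a,b}$ is a constant in $(0,\infty]$. This contradicts $\int D_{a,b}\,dt\le N''_{a,b}(\mathbb R)=2N(b)$.

Thus $\psi$ is a norm. Each $D_{a,b}$ is then finite and continuous, which gives (5). ∎

The next lemma is the planar form of the classical formula for the curvature of a centroid body [16].

**Lemma 3.3.** *Let $\rho\ge0$ be even and measurable on $\mathbb R^2$, and suppose that $\psi(v):=\big(4\int_0^\infty u^2\rho(uv)\,du\big)^{-1/3}$ defines a norm. Then $M(v):=\int|v\wedge z|\,\rho(z)\,dz$ satisfies (5) in place of $N$. Any given norm $\psi$ is obtained by taking $\rho$ to be $3/4$ times the indicator of its unit ball.*

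*Proof.* The substitution $z=u(a+t'b)$ has Jacobian $|u|\,|a\wedge b|$ and gives
$$
M(a+tb)=\tfrac12(a\wedge b)^2\int_{\mathbb R}|t-t'|\,\psi(a+t'b)^{-3}\,dt'.
$$
The integral converges, and differentiating twice yields (5). The last statement follows from $3\int_0^{1/\psi(v)}u^2\,du=\psi(v)^{-3}$. ∎

### 3.2 The Characterization

**Theorem 3.4.** *For a norm $N$ on $\mathbb R^m$, the following are equivalent.*

1. *For all data, the local minimizers of (2) form a convex set, possibly empty, on which $q$ is constant.*
2. *$N$ is single-well.*
3. *$N$ satisfies (U).*
4. *Every plane $V$ contains a convex body $S=-S$ such that $N(v)=\int_S|v^Tz|\,dz$ for all $v\in V$.*
5. *For all linearly independent $a,b$, the function $N_{a,b}$ is $\mathcal C^2$, $N''_{a,b}>0$, and $(N''_{a,b})^{-1/3}$ is convex.*

*Proof.* The implications $1\Rightarrow2\Rightarrow3$ are immediate.

$3\Rightarrow4$. Take $\psi$ from Lemma 3.2 and let $M(v):=\frac34\int_{\{\psi\le1\}}|v\wedge z|\,dz$. By Lemma 3.3, $N-M$ is affine on every line of $V$ that misses the origin, and by continuity on all lines. It is thus an even affine function that vanishes at $0$, so $N=M$. Rotating $\{\psi\le1\}$ by a right angle and rescaling it gives $S$.

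$4\Rightarrow5$. After the reverse rotation and scaling, Lemma 3.3 gives (5) for some norm $\psi$, and $t\mapsto\psi(a+tb)$ is positive and convex.

$5\Rightarrow1$. We first prove the following claim.

> **(L)** If the restriction $h$ of $q$ to a line has two local minimizers, then $h$ is constant between them.

We have $h(t)=\tau N_{a,b}(t)-\frac12\kappa t^2$ plus an affine function, for some $a$, $b$ and $\kappa$. If $a,b$ are independent, condition 5 shows that $\{h''\ge0\}$ is an interval. It contains both minimizers. Thus $h$ is convex between two of its stationary points, hence constant there.

If $a,b$ are dependent, then $N_{a,b}$ is piecewise affine with at most one kink. When $\kappa>0$, only the kink can be a local minimizer. Hence $\kappa\le0$, so $h$ is convex and (L) follows.

Now let $s_0\neq s_1$ be local minimizers of $q$. By (L), $q$ takes a constant value $q_*$ at the points $s_t:=(1-t)s_0+ts_1$, $t\in[0,1]$. Fix $t\in(0,1)$. For small $e$, we have $q(s_1+e/t)\ge q_*$, and the segment from $s_0$ to $s_1+e/t$ contains $s_t+e$. If $q(s_t+e)<q_*$, the restriction of $q$ to this segment has an interior minimizer with value below $q(s_0)$, contrary to (L). Therefore $s_t$ is a local minimizer of $q$. ∎

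The restriction of $N$ to $V$ is the support function of the projection of the dual unit ball onto $V$. Condition 4 thus says that these projections are centroid bodies of symmetric convex bodies.

The dependent case of (L) uses no assumption on $N$. For any norm, a strict local minimizer with $c+Js=0$ is therefore the only local minimizer. The choice of norm matters for steps that leave the linearized constraints violated, which are the steps for which [9] solves the secular equation.

**Corollary 3.5.** *Let $m\ge2$.*

1. *The $\ell_p$-norm is single-well if and only if $p=2$.*
2. *No polyhedral norm is single-well, and neither is a sum of Euclidean norms over two or more disjoint blocks of constraints.*
3. *If $X$ has an even log-concave density on $\mathbb R^m$, then $N(v):=\mathbb E|v^TX|$ is single-well.*

*Proof.* The Euclidean norm satisfies (5) with $\psi=\|\cdot\|_2$. For $p\ne2$, the second derivative of $t\mapsto\|(1,t,0,\dots,0)\|_p$ at $0$ vanishes or does not exist. The norms in part 2 have a kink on some line that misses the origin. For part 3, the projection of $X$ onto any plane has an even log-concave density, so Theorem 2.1 and Lemma 3.3 give (5) for some norm $\psi$. ∎

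## 4 Distance to a Euclidean Norm

Theorem 3.4 constrains $N$ one plane at a time. In general this says little about the whole space: every norm is within a factor $\sqrt2$ of a Euclidean norm on each plane, whereas the best factor for $\|\cdot\|_1$ on $\mathbb R^m$ is $\sqrt m$. We now show that, for single-well norms, the curvature at one point controls the entire norm.

**Lemma 4.1.** *Let $N$ be single-well. Let $a,b$ be linearly independent with $N(a)=N(b)=1$, and suppose that $\nu:=N_{a,b}$ satisfies $\nu'(0)=0$. Then $\mu_0:=\nu''(0)/2$ lies in $[5/24,1]$, and*
$$
1+\mu_0t^2\le\nu(t)^2\le6\,(1+\mu_0t^2)\qquad\text{for all }t\in\mathbb R. \tag{6}
$$

*Proof.* Since $\nu'(\pm\infty)=\pm1$, the function $\mu:=\nu''/2$ is a probability density with median $0$. Define its tails
$$
G_+(t):=\int_t^\infty\mu=\frac{1-\nu'(t)}2,\qquad G_-(t):=\int_{-\infty}^{-t}\mu=\frac{1+\nu'(-t)}2 .
$$
Because $N_{b,a}$ is differentiable at $0$,
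$$
\nu(T)+\nu(-T)-2T=T\big(N_{b,a}(1/T)+N_{b,a}(-1/T)-2\big)\to0\quad\text{as }T\to\infty.
$$
Integrating the tails over $[0,T]$ and letting $T\to\infty$ therefore gives
$$
\int_0^\infty(G_++G_-)\,dt=1. \tag{7}
$$

We next show that $G_+^{-1/2}$ is convex. This is a case of a theorem of Borell [6], and we include the short proof. The derivative of $G_+^{-1/2}$ is $\frac12\mu G_+^{-3/2}$, which is locally Lipschitz. It thus suffices to check that $\mu'G_++\frac32\mu^2\ge0$ almost everywhere. Write $\mu=\gamma^{-3}$, where $\gamma$ is convex by Theorem 3.4. The inequality is clear where $\gamma'\le0$. Where $\gamma'>0$, convexity gives
$$
G_+\le\int_0^\infty(\gamma+\gamma'u)^{-3}\,du=\frac1{2\gamma^2\gamma'},
$$
so that $\mu'G_+=-3\gamma^{-4}\gamma'G_+\ge-\frac32\mu^2$.

The same argument applies to $G_-$. Comparing $G_\pm^{-1/2}$ with its tangent at $0$, we obtain
$$
G_\pm(t)\le\tfrac12(1+\mu_0t)^{-2}\qquad\text{for }t>-1/\mu_0. \tag{8}
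$$
Together, (7) and (8) give $\mu_0\le1$.

Since $\gamma$ is convex, we may replace $b$ by $-b$ if necessary so that $\mu\le\mu_0$ on $[0,\infty)$. For $0\le t<1/\mu_0$, we then have
$$
G_+(t)\ge\tfrac12-\mu_0t,\qquad G_-(t)=1-G_+(-t)\ge1-\tfrac12(1-\mu_0t)^{-2}.
$$
Integrate the first bound up to $1/(2\mu_0)$ and the second up to $1/(4\mu_0)$. By (7), $1\ge(\frac18+\frac1{12})/\mu_0$, that is, $\mu_0\ge5/24$.

It remains to prove (6). Since (8) holds for both tails, we may assume that $t\ge0$. Let $z:=\sqrt{\mu_0}\,t\ge\mu_0t$. By (8),
$$
\nu(t)=1+\int_0^t(1-2G_+)\ge1+\frac{\mu_0t^2}{1+\mu_0t}\ge1+\frac{z^2}{1+\sqrt{1+z^2}}=\sqrt{1+z^2}.
$$
Finally, the triangle and Cauchy–Schwarz inequalities give $\nu(t)^2\le(1+t)^2\le(1+1/\mu_0)(1+\mu_0t^2)$, and $1+1/\mu_0\le29/5$. ∎

**Theorem 4.2.** *For every $m$ and every single-well norm $N$ on $\mathbb R^m$, there is $W\succ0$ such that*
$$
\|v\|_W\le N(v)\le\sqrt6\,\|v\|_W\qquad\text{for all }v\in\mathbb R^m.
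$$
*The statement is false if $\sqrt6$ is replaced by a constant smaller than $2/\sqrt\pi$.*

*Proof.* The case $m=1$ is trivial. For $m\ge2$, choose a point $a$ with $N(a)=1$ at which $N$ has a second-order expansion, with gradient $y$ and Hessian $H\succeq0$. Homogeneity gives $y^Ta=1$ and $a^THa=0$, hence $Ha=0$. Set
$$
W:=yy^T+\tfrac12H .
$$
If $y^Tb=0$ and $N(b)=1$, then Lemma 4.1 applies with $\mu_0=\frac12b^THb$, and
$$
(a+tb)^TW(a+tb)=1+\mu_0t^2.
$$
By (6), $v^TWv\le N(v)^2\le6\,v^TWv$ for all multiples $v$ of such vectors $a+tb$. These multiples are dense in $\mathbb R^m$, which proves the first claim.

For the second claim, let $X_1,\dots,X_m$ be independent with density $\frac12e^{-|x|}$. By Corollary 3.5, $N(v):=\mathbb E|v^TX|$ is single-well. Suppose that $\|\cdot\|_W\le N\le d\,\|\cdot\|_W$. The coordinate vectors have $N$-norm one, so $\operatorname{tr}W\le m$. Averaging over $v\in\{\pm1\}^m$, where $N$ is constant, gives $N(1,\dots,1)^2\le d^2m$. By the central limit theorem and uniform integrability, $N(1,\dots,1)/\sqrt m\to2/\sqrt\pi$. ∎

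## 5 Step Computation for the Euclidean Norm

In this section $N=\|\cdot\|_2$. We first decide when the strict local minimizer exists, and then compute it.

### 5.1 Existence of the Step

We call $\alpha>0$ *admissible* if $K(\alpha)$ has inertia $(n,m,0)$, that is, if $B+J^TJ/\alpha\succ0$. The admissible values form an interval $(0,\bar\alpha)$, which is nonempty exactly when $B$ is positive definite on $\ker J$. We use the classical reweighted least-squares majorant
$$
q_\alpha(s):=g^Ts+\tfrac12s^TBs+\frac{\|c+Js\|_2^2}{2\alpha}+\frac{\alpha\tau^2}2\ \ge\ q(s), \tag{9}
$$
with equality if and only if $\|c+Js\|_2=\alpha\tau$. For admissible $\alpha$, the unique minimizer of $q_\alpha$ is $s(\alpha)$, and $\alpha y(\alpha)=c+Js(\alpha)$.

The concavity statement below is the counterpart of an observation of Reinsch [19] on the classical secular equation.

**Lemma 5.1.** *Let $B$ be positive definite on $\ker J$, and let $c_\perp$ be the component of $c$ orthogonal to $\operatorname{range}J$. There are a symmetric operator $A$ on $\operatorname{range}J$ and a vector $y_0\in\operatorname{range}J$ such that $\alpha>0$ is admissible if and only if $I+\alpha A\succ0$, and then*
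$$
y(\alpha)=(I+\alpha A)^{-1}y_0+c_\perp/\alpha .
$$
*On $(0,\bar\alpha)$, the function $\|y\|_2^2$ is convex, and $\xi$ is concave unless $y\equiv0$. If $c_\perp=0$, then $s(\alpha)$ tends as $\alpha\downarrow0$ to the minimizer $s(0)$ of $q$ subject to $c+Js=0$.*

*Proof.* For $r\in\operatorname{range}J$, minimize $g^Ts+\frac12s^TBs$ subject to $c+Js=r+c_\perp$. The minimizer is unique and affine in $r$, and the minimum has the form $\text{const}-y_0^Tr+\frac12r^TAr$. Thus $q_\alpha$ has a unique minimizer exactly when $A+I/\alpha\succ0$, and that minimizer corresponds to $r=\alpha(I+\alpha A)^{-1}y_0$. This gives the formula for $y(\alpha)$ and the limit of $s(\alpha)$.

In an eigenbasis of $A$, we have $\|y(\alpha)\|_2^2=\sum_i\ell_i(\alpha)^{-2}$, where each $\ell_i$ is affine and positive on $(0,\bar\alpha)$. On the positive orthant, $\sum_ix_i^{-2}$ is convex and $(\sum_ix_i^{-2})^{-1/2}$ is concave. ∎

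**Theorem 5.2.** *The model $q$ has a strict local minimizer if and only if $\|y(\alpha)\|_2<\tau$ for some admissible $\alpha$. In that case, these values of $\alpha$ form an interval $(\alpha_-,\alpha_+)$, and $s(\alpha_-)$ is the only local minimizer of $q$. It is also the unique minimizer of $q$ over $\{s:\|c+Js\|_2<\tau\alpha_+\}$.*

*Proof.* Either side of the equivalence implies that $B$ is positive definite on $\ker J$, so Lemma 5.1 applies. Let $v(\alpha):=q_\alpha(s(\alpha))$. If $c_\perp=0$, extend $v$ continuously by $v(0):=q(s(0))$. Differentiation gives
$$
v'(\alpha)=\tfrac12\big(\tau^2-\|y(\alpha)\|_2^2\big).
$$
Moreover, any $s$ with $\alpha:=\|c+Js\|_2/\tau<\bar\alpha$ satisfies
$$
q(s)\ge v(\alpha),\quad\text{with equality if and only if }s=s(\alpha). \tag{10}
$$

Suppose that $\|y\|_2<\tau$ somewhere. By convexity of $\|y\|_2^2$, this happens on an interval $(\alpha_-,\alpha_+)$, and $\|y\|_2>\tau$ on $(0,\alpha_-)$. If $\alpha_-=0$, then $y$ is bounded near $0$, so $c_\perp=0$. In all cases $\|c+Js(\alpha_-)\|_2=\tau\alpha_-$, and $\alpha_-$ is the unique minimizer of $v$ below $\alpha_+$. By (10), $s(\alpha_-)$ is the unique minimizer of $q$ over the stated open set. Theorem 3.4 and Corollary 3.5 exclude any other local minimizer.

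Conversely, let $\bar s$ be a strict local minimizer and let $\alpha:=\|c+J\bar s\|_2/\tau$. If $\alpha>0$, then (9) makes $\bar s$ a strict local minimizer of the quadratic $q_\alpha$, so $\alpha$ is admissible and $\bar s=s(\alpha)$. If $\alpha=0$, then $\bar s=s(0)$.

Suppose that $\|y\|_2\ge\tau$ on all of $(0,\bar\alpha)$. Then $v$ is nonincreasing, and
$$
q(s(\beta))\le v(\beta)\le v(\alpha)=q(\bar s)\qquad\text{for }\beta\in(\alpha,\bar\alpha).
$$
Strictness and continuity give $s(\beta)=\bar s$ for $\beta$ near $\alpha$. But then $\|y(\beta)\|_2=\tau\alpha/\beta<\tau$, a contradiction. ∎

In particular, the decrease $q(s(\alpha_-))\le q(0)$ required in [9] holds whenever $\|c\|_2<\tau\alpha_+$.

**Corollary 5.3.** *For rational data, the existence of a strict local minimizer can be decided in polynomial time.*

*Proof.* A value $\alpha>0$ is admissible if and only if the leading principal minors of $\alpha B+J^TJ$ are positive. By Cramer's rule, $\|y(\alpha)\|_2<\tau$ is one more polynomial inequality in $\alpha$. These polynomials have degree $\mathcal O(n+m)$ and are computable in polynomial time. Feasibility of a system of univariate polynomial inequalities is decidable in polynomial time [4, Chapter 10]. ∎

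### 5.2 Newton's Method

We now assume that $J$ has full row rank, that $B$ is positive definite on $\ker J$, and that $B$ has a negative eigenvalue. Then $c_\perp=0$, the matrix $K(0)$ is nonsingular, and $\bar\alpha=1/|\lambda_{\min}(A)|$. Algorithm 1 is the secular iteration of [9] with a sign test and an inertia test. Neither test requires an extra factorization.

> **Algorithm 1** Step Computation for an Indefinite Model.
>
> **Require:** data $(g,B,c,J,\tau)$; tolerance $\delta\in[0,1)$.
>
> 1. Set $\alpha_0:=0$, $j:=0$ and factorize $K(0)$. If $\|y(0)\|_2<\tau$, **return** $s(0)$.
> 2. Solve $K(\alpha_j)(s',y')=(0,y(\alpha_j))$ and set $d_j:=\xi'(\alpha_j)=-y(\alpha_j)^Ty'/\|y(\alpha_j)\|_2^3$.
> 3. If $d_j\le0$, **stop** and declare nonexistence.
> 4. If $\|y(\alpha_j)\|_2\le\tau/(1-\delta)$, **return** $s(\alpha_j)$.
> 5. Set $\alpha_{j+1}:=\alpha_j-\xi(\alpha_j)/d_j$ and factorize $K(\alpha_{j+1})$.
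> 6. If its inertia is not $(n,m,0)$, **stop** and declare nonexistence. Otherwise, increase $j$ by one and go to line 2.

**Theorem 5.4.** *Under the assumptions above, let $\kappa:=\|A\|_2/|\lambda_{\min}(A)|$.*

1. *If Algorithm 1 declares nonexistence, then $q$ has no strict local minimizer.*
2. *A returned step is the unique local minimizer of (2) for some penalty parameter $\tau'\in[\tau,\tau/(1-\delta)]$.*
3. *If $\delta>0$, the algorithm stops after at most $\lceil\log_2(\sqrt\kappa/\delta)\rceil+2$ factorizations.*
4. *If $\delta=0$ and $q$ has a strict local minimizer, then $\alpha_j$ increases to $\alpha_-$, either in finitely many steps or quadratically.*

*Proof.* If line 1 returns, Theorem 5.2 applies with $\alpha_-=0$. Otherwise $\xi(0)\le0$. The concave function $\xi$ lies below its tangents, so by induction $\xi\le0$ on $[0,\alpha_j]\cap[0,\bar\alpha)$ for each computed $\alpha_j$. If $d_j\le0$ or $\alpha_{j+1}\ge\bar\alpha$, then $\xi\le0$ on all of $[0,\bar\alpha)$. Theorem 5.2 now gives part 1.

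If line 4 returns, then $d_j>0$. By concavity of $\xi$, the function $\|y\|_2$ decreases strictly on $[0,\alpha_j]$ and slightly beyond. Part 2 follows from Theorem 5.2 with $\tau':=\|y(\alpha_j)\|_2$.

For part 3 we use the product argument of Radzik [18]. Let $e_j:=-\xi(\alpha_j)\ge0$. If $\alpha_{j+1}$ is admissible, concavity gives $e_j-e_{j+1}\ge d_{j+1}e_j/d_j$, that is,
$$
e_{j+1}/e_j+d_{j+1}/d_j\le1.
$$
Hence $e_{j+1}d_{j+1}\le e_jd_j/4$. We also have $e_0\le1/\tau$ and $d_0=y_0^TAy_0/\|y_0\|_2^3\le\|A\|_2/\tau$. Whenever $\alpha_{j+1}$ is admissible, $e_j/d_j<\bar\alpha$, so
$$
(\tau e_j)^2\le\tau^2\bar\alpha\,e_jd_j\le4^{-j}\kappa. \tag{11}
$$
The test in line 4 is $\tau e_j\le\delta$. The algorithm therefore cannot go beyond iteration $j=\lceil\log_2(\sqrt\kappa/\delta)\rceil$.

In part 4, nonexistence is never declared, and $\alpha_j\le\alpha_-$ because $\xi\le0$ on $[0,\alpha_j]$. Either $e_j=0$ for some $j$, or $e_j\to0$ by (11). Since $\xi<0$ on $[0,\alpha_-)$, the iterates reach or converge to $\alpha_-$. This root is simple, because $\xi$ is concave and positive just to its right. Newton's method thus converges quadratically. ∎

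## 6 The Other $\ell_p$-Norms

Corollary 3.5 shows that uniqueness fails for $p\ne2$. We now show that tractability fails too, however close $p$ is to $2$. The Jacobians in our instances do not have full row rank, a case that Corollary 5.3 covers for $p=2$.

**Theorem 6.1.** *Fix $p\in[1,\infty]\setminus\{2\}$, rational or infinite, and let $N=\|\cdot\|_p$. It is NP-hard to decide whether (2) has a local minimizer, and also whether it has a strict one. For each $k$, there is a model with $m,n=\mathcal O(k)$ that has at least $2^k$ strict local minimizers.*

*Proof.* We reduce from the NP-complete problem PARTITION [8]: given $a\in\mathbb Z^k$, is there $b\in\{\pm1\}^k$ with $a^Tb=0$? In each case below, every solution $b$ gives its own strict local minimizer, and every local minimizer gives a solution. The choice $a=0$ then proves the last claim.

For $p<\infty$ we use the following consequence of the concavity of $t\mapsto t^{1/p}$. A local minimizer $\bar s$ of $q$ with $c+J\bar s\ne0$ is also a local minimizer of
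$$
g^Ts+\tfrac12s^TBs+\tfrac wp\|c+Js\|_p^p,\qquad w:=\tau\|c+J\bar s\|_p^{1-p}. \tag{12}
$$

**Case $1\le p<2$.** For $(z,u)\in\mathbb R^k\times\mathbb R$, let
$$
q(z,u):=\tau\big\|\big(\mathbf 1_L,\tfrac12(\mathbf 1_k+z),\tfrac12(\mathbf 1_k-z),u\big)\big\|_p-\tfrac14\|z\|_2^2-\tfrac12\Lambda u^2-u\,a^Tz,
$$
where $\mathbf 1_L$ is a vector of $L$ ones and $\tau:=(L+k)^{1-1/p}$. The positive integers $L$ and $\Lambda$ are chosen below. If $b$ is a solution, the linear terms cancel in the expansion at $(b,0)$, and
$$
q(b+e,u)-q(b,0)=\tfrac1p\big(\|e/2\|_p^p+|u|^p\big)+\mathcal O(\|e\|_2^2+u^2).
$$
Since $p<2$, the point $(b,0)$ is a strict local minimizer.

For the converse with $p=1$, take $L=\Lambda=1$. Away from its kinks, $q$ is strictly concave in each coordinate. A local minimizer therefore has $z\in\{\pm1\}^k$ and $u=0$. Minimality in $u$ requires $|a^Tz|<1$, so $z$ is a solution.

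For $1<p<2$, let $\phi(t):=(|1+t|^p+|1-t|^p)/(p2^p)$. We have $2\phi''(0)=(p-1)2^{2-p}<1$, so we can fix $w_p>1$ with $2w_p\phi''(0)<1$. Choose $L=\mathcal O(k)$ such that $(1+k/L)^{1-1/p}\le w_p$ and $\tau$ is an integer. This is possible by making $L+k$ a suitable perfect power. Let $(z,u)$ be a local minimizer. Then $w\le w_p$ in (12).

If $u=0$, stationarity of (12) in $u$ gives $a^Tz=0$. If $u\neq0$, the second- and first-order conditions in $u$ give $w(p-1)|u|^{p-2}\ge\Lambda$ and $|a^Tz|=w|u|^{p-1}-\Lambda|u|$. In both cases,
$$
|u|\le\delta:=(w_p/\Lambda)^{1/(2-p)},\qquad|a^Tz|\le w_p\delta^{p-1}. \tag{13}
$$
Set $\chi(t):=w\phi'(t)-t/2$ and $\phi''(1):=\infty$. The optimality conditions in $z_i$ give
$$
|\chi(|z_i|)|\le\delta\|a\|_\infty,\qquad|z_i|\in I_w:=\{t\ge0:2w\phi''(t)\ge1\}. \tag{14}
$$

We have $\phi'''>0$ on $(0,1)$, $\phi'''<0$ on $(1,\infty)$, and $\phi''\to0$ at infinity. Thus $I_w\subseteq I_{w_p}$ are compact intervals around $1$, and $t_p:=\min I_{w_p}>0$. On $I_{w_p}\setminus\{1\}$, the ratio $|\phi'''|/\phi''$ is continuous and positive, and it tends to infinity at $1$. It therefore has a lower bound $\gamma_p>0$ that depends only on $p$. On $I_w$ we get
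$$
2\chi'(t)=2w\phi''(t)-1\ge\log(2w\phi''(t))\ge\gamma_p\operatorname{dist}(t,\partial I_w).
$$
Integration gives $|\chi(t)-\chi(t')|\ge\gamma_p(t-t')^2/8$ for $t,t'\in I_w$. By (14), all the $|z_i|$ are within $4(\delta\|a\|_\infty/\gamma_p)^{1/2}$ of $|z_1|$, and $|z_1|\ge t_p$. With $b:=\operatorname{sign}z$, (13) yields
$$
t_p|a^Tb|\le w_p\delta^{p-1}+4\|a\|_1(\delta\|a\|_\infty/\gamma_p)^{1/2}.
$$
A value of $\Lambda$ with polynomially many digits makes the right-hand side smaller than $t_p$. The integer $a^Tb$ is then zero.

**Case $2<p<\infty$.** For $z\in\mathbb R^k$, let
$$
q(z):=\tau\|(1,z)\|_p-\tfrac12\|z\|_2^2-\tfrac12\epsilon(a^Tz)^2. \tag{15}
$$
We choose a rational $\epsilon>0$ of polynomial size such that $\eta:=\epsilon\|a\|_1^2$ is below a small constant that depends only on $p$. In particular, $\eta<p-2$. The function
$$
\omega(\rho):=\rho^{2-p}(1+\rho^p)^{1-1/p}
$$
decreases from $+\infty$ to its global minimum $\omega_p$, attained at $\rho^p=p-2$. We compute in polynomial time a rational $\tau$ with
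$$
\omega_pk^{1-2/p}<\tau<\omega_p(k+\epsilon)^{1-2/p}. \tag{16}
$$

Let $b$ be a solution. Choose $\rho$ with $\rho^p<p-2$ and $\tau=\omega(\rho)k^{1-2/p}$. At $z=\rho k^{-1/p}b$, the gradient of $q$ vanishes and its Hessian is
$$
(p-2)I-\frac{(p-1)\rho^p}{1+\rho^p}\,\frac{bb^T}k-\epsilon aa^T .
$$
This matrix is positive definite because $a\perp b$, $\rho^p<p-2$ and $\eta<p-2$.

Conversely, let $z$ be a local minimizer. By (12), $\zeta:=w^{1/(p-2)}z$ is a local minimizer of
$$
\Phi(\zeta):=\tfrac1p\|\zeta\|_p^p-\tfrac12\|\zeta\|_2^2-\tfrac12\epsilon(a^T\zeta)^2.
$$
The second- and first-order conditions give
$$
(p-1)|\zeta_i|^{p-2}\ge1,\qquad\big||\zeta_i|^{p-2}-1\big|\le\eta\|\zeta\|_\infty/|\zeta_i|.
$$
Taking the largest coordinate shows that $\|\zeta\|_\infty^{p-2}\le1+\eta$. Hence $|\zeta_i|^{p-2}=1+\mathcal O(\eta)$ for all $i$, with a constant that depends only on $p$. For small $\eta$, it follows that $(p-1)|\zeta_i|^{p-2}\ge1+\eta$.

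Thus $\nabla^2\Phi\succeq0$ on the segment from $\zeta$ to $b:=\operatorname{sign}\zeta$, and $\Phi(\zeta)\le\Phi(b)$. Since $\zeta^T\nabla\Phi(\zeta)=0$, we have $\Phi(\zeta)=(\frac1p-\frac12)\|\zeta\|_p^p$. Therefore
$$
\|\zeta\|_p^p\ge k+\epsilon(a^Tb)^2.
$$
The definition of $w$ gives $\tau=\omega(\|z\|_p)\|\zeta\|_p^{p-2}\ge\omega_p\big(k+\epsilon(a^Tb)^2\big)^{1-2/p}$. By (16), $a^Tb=0$.

**Case $p=\infty$.** Use (15) with $\epsilon=1$ and $\tau=k+\frac12$. If $\|z\|_\infty>1$, then $q$ is locally strictly concave along the ray through $z$. If $\|z\|_\infty\le1$ and $|z_i|<1$, it is locally strictly concave in $z_i$. Every local minimizer is thus a sign vector $b$. The derivative in the direction $b$ is $\frac12-(a^Tb)^2$, so $a^Tb=0$.

Conversely, at a solution $b$, the derivative in a direction $e\ne0$ is $\tau\max(0,\max_ib_ie_i)-b^Te>0$. Hence $b$ is a strict local minimizer. ∎

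## 7 Conclusion

We have characterized the penalty norms for which an indefinite model determines at most one step, and shown that all of them are Euclidean up to a factor independent of the dimension. For the Euclidean norm itself, the secular iteration remains valid without convexity, provided that the inertia and the slope of the secular function are monitored.

Our results concern the subproblem. Inside the method of [9], the decrease conditions on the step must still be checked, and we have not tested Algorithm 1 numerically.

Two questions remain open. The first is the best constant in Theorem 4.2, which lies between $2/\sqrt\pi$ and $\sqrt6$. The second is whether a dimension-free bound persists for norms whose models have at most a fixed number of strict local minimizers.
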